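# How Many Transmissions Can Measurement Noise Force in Event-Triggered Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-regularization protects an event-triggered loop against measurement noise by placing the triggering threshold above twice the noise bound. If the threshold exceeds this critical value by ε, existing results allow of order 1/ε transmissions in a fixed time window. We determine how many the noise can actually force under a fixed threshold, for undisturbed linear loops with a zero-order hold and bounded initial states. For a scalar output of relative degree r, the answer depends on r modulo four and on the sign of the high-frequency gain. For even r, the worst-case count has order $\varepsilon^{-1/(r+1)}$. For odd r and one sign, it is asymptotic to an explicit constant times $\varepsilon^{-1/r}$. For the other sign, it is bounded if r = 1, and lies between log(1/ε) and a power of log(1/ε) otherwise. The power-law upper bounds extend to dynamic triggering rules and to bounded solutions of nonlinear loops, provided that disturbances do not enter the first r output derivatives. For vector outputs we characterize when the order 1/ε occurs, and show that the order $\varepsilon^{-1/2}$ can appear.

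## I. Introduction

Event-triggered control (ETC) aims to transmit a measurement only when it differs sufficiently from the previous one. Sensor noise interferes with this principle, because it changes the measurement even when the output is at rest. Borgers and Heemels [2] showed that noise can destroy the minimum inter-event time of standard rules. Scheres, Postoyan and Heemels [1] gave a general remedy for noise that is merely piecewise continuous and bounded by $\bar w$. Their static and dynamic rules transmit only when the measured error is at least $2\bar w+\varepsilon$, for some ε > 0. This gives practical stability and inter-event times at least of order ε.

A small ε improves the guaranteed accuracy, and [1] points out the resulting trade-off with the minimum inter-event time. Energy consumption and average network load, however, depend on the *number* of transmissions. The noise can easily produce one interval of length about ε, but it is less clear that it can keep doing so. We therefore ask how the worst-case number of transmissions grows as ε ↓ 0.

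To our knowledge, the only available answer is the bound O(1/ε) implied by [1], [2]. Finer descriptions of ETC traffic, such as [3], [4], concern homogeneous rules and do not treat this limit. Limit cycles under send-on-delta sampling are studied in [5]. The closest phenomena occur in relay systems. Tsypkin's method [6] describes their symmetric periodic solutions, and fast switching is governed by the sign of the first nonzero Markov parameter [7]. A cube-root scaling is known for the limit cycle that hysteresis creates at a planar two-fold [8], [9]. In those problems the state determines the switching times. Here the noise can postpone transmissions and alter the transmitted values, so an upper bound must cover irregular patterns as well.

We determine the growth exponent for every linear loop with a scalar output and a nonzero transfer function. When the high-frequency gain has the sign of negative feedback, the exponents for relative degrees 1, 2, 3, … are

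$$1,\quad \tfrac13,\quad 0,\quad \tfrac15,\quad \tfrac15,\quad \tfrac17,\quad 0,\quad \tfrac19,\quad\dots$$

We also prove upper bounds for nonlinear loops, and treat vector outputs.

Several of our tools are classical. Estimates based on Rolle's theorem are familiar from sliding-mode accuracy [10]. Comparison with periodic splines goes back to Kolmogorov, see [11], and geometric switching sequences come from Fuller's problem, see [12]. The main additional step is an energy estimate that holds for arbitrarily spaced transmissions.

Sections II and III give the notation and the problem. Section IV states the results, Section V applies them to four controllers for one plant, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

The Euclidean norm is $|\cdot|$, and $\mathcal{PC}$ denotes the piecewise continuous, right-continuous signals with left limits. We write $a\lesssim b$, or $a=O(b)$, if $|a|\le Kb$ for a constant K that depends only on the fixed problem data. In particular, K does not depend on ε, the noise or the solution, although its value may change between occurrences. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$. Throughout, ε is sufficiently small.

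For odd j, the Favard constant is $F_j:=\frac4\pi\sum_{l\ge0}(2l+1)^{-j-1}$, so that $F_1=\pi/2$ and $F_3=\pi^3/24$. We use the expansion

$$\tanh(z/2)=\sum_{j\ \mathrm{odd}}\theta_jz^j,\qquad \theta_j=(-1)^{(j-1)/2}F_j\pi^{-j}.\tag{1}$$

## III. Problem formulation

As in [1, Section VI-A], a single sensor sends its measurement to a controller through a zero-order hold. Stacking the plant and controller states in x gives

$$\dot x=f(x,u,v),\qquad y=g(x)\in\mathbb R^{n_y},\qquad u(t)=u_k:=y(t_k)+w(t_k)\ \text{ for } t\in[t_k,t_{k+1}).\tag{2}$$

Here $0=t_0<t_1<\cdots$ are the transmission times, u is the held measurement, v is a process disturbance and w is the noise.

**Assumption 1.** The signals v and w are in $\mathcal{PC}$, and $|w(t)|\le\bar w$ for all t, where $\bar w>0$.

**Definition 1.** A solution has *margin* ε > 0 if $|u_{k+1}-u_k|\ge2\bar w+\varepsilon$ for all k.

The rules of [1, Theorem 1 and Corollary 1] transmit only if $\beta(|u-y-w|)\ge c$, where β is increasing and $c>\beta(2\bar w)$. Their solutions thus have margin $\beta^{-1}(c)-2\bar w$. The simplest of these rules is the fixed threshold

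$$t_{k+1}=\inf\{t>t_k:\ |y(t)+w(t)-u_k|\ge2\bar w+\varepsilon\}.\tag{3}$$

Our sharp results concern the linear loop

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^{n_x}.\tag{4}$$

**Definition 2.** Fix T, R > 0. The *worst-case count* N(ε) is the largest number of transmissions of (3)–(4) in (0, T], over all $|x(0)|\le R$ and all noises satisfying Assumption 1.

No stability assumption is needed. By Grönwall's inequality, x and u in (4) are bounded on [0, T], uniformly in ε and in the transmission times. Margin ε implies $|y(t_{k+1})-y(t_k)|\ge\varepsilon$, so along bounded solutions

$$t_{k+1}-t_k\gtrsim\varepsilon.\tag{5}$$

This is the estimate of [1], and it gives $N(\varepsilon)\lesssim1/\varepsilon$.

## IV. Main results

All upper bounds below hold for every solution with margin ε, and hence for both the static and the dynamic rules of [1]. The lower bounds are for rule (3).

### A. Linear loops with a scalar output

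**Theorem 1.** *Consider (4) with $n_y=1$ and relative degree r, that is, $CA^jB=0$ for $j<r-1$ and $b:=CA^{r-1}B\ne0$. For any T, R > 0, the following hold as ε ↓ 0.*

*i) If r is odd and $(-1)^{(r+1)/2}b>0$, then*
$$N(\varepsilon)\sim\frac T\pi\left(\frac{2F_r|b|\bar w}{\varepsilon}\right)^{1/r}.$$

*ii) If r is even, then $N(\varepsilon)\asymp\varepsilon^{-1/(r+1)}$.*

*iii) If r ≥ 3 is odd and $(-1)^{(r+1)/2}b<0$, then*
$$\log(1/\varepsilon)\lesssim N(\varepsilon)\lesssim\log^p(1/\varepsilon).$$
*Here p depends only on $n_x-r$, and p = 1 if $n_x=r$.*

*iv) If r = 1 and b > 0, then N(ε) is bounded.*

The mechanism is as follows. Rapid transmissions force the sampled noise to alternate between values near $\pm\bar w$, and y to move alternately up and down by at least ε. These moves make contributions of one fixed sign to $\int\dot y\,y^{(r)}dt$. For even r the integrand is a total derivative, so only boundary terms can balance them. For odd r it is a total derivative plus a signed square, whose sign either agrees or conflicts with that of the contributions.

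**Remark 1.** The estimate (5) itself cannot be improved. For r ≥ 2, start with $\dot y(0)>0$ and $w=-\bar w$, and switch to $w=\bar w$ once y has risen by ε. This produces an inter-event time of order ε. Theorem 1 shows that such intervals cannot fill a time window.

### B. Nonlinear loops

**Assumption 2.** The output is scalar and f is continuous. There are continuously differentiable functions $g_0=g,g_1,\dots,g_{r-1}$ and a locally Lipschitz function φ such that

$$\langle\nabla g_j(x),f(x,u,v)\rangle=g_{j+1}(x)\quad(j<r-1),\qquad\langle\nabla g_{r-1}(x),f(x,u,v)\rangle=\phi(x,u).$$

Thus u does not appear before the r-th derivative of y, and v does not appear in the first r derivatives. The dependence of φ on u may be nonlinear or degenerate.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let ρ be the smallest odd integer with ρ ≥ r, and let $\mathcal K$ be compact. A solution of (2) with margin ε has at most $K(1+T)\varepsilon^{-1/\rho}$ transmissions in any interval of length T on which $(x,u,v)\in\mathcal K$. The constant K is independent of T and ε.*

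In particular, solutions that remain in $\mathcal K$ have a long-run average inter-event time at least of order $\varepsilon^{1/\rho}$. Any smooth undisturbed plant, with a smooth controller that has no direct feedthrough, satisfies Assumption 2 with r = 2. For such scalar-output loops the guarantee improves from ε to $\varepsilon^{1/3}$.

**Remark 2.** The condition on v cannot be dropped. For $\ddot y=-u+v$, let u and v be square waves with half-period h, shifted by h/2, and with amplitudes $\bar w+\varepsilon/2$ and $\bar v$. For the appropriate sign of v, the antiperiodic solution has $(-1)^ky(kh)=\bar vh^2/8$. The noise constructed in Appendix E then forces transmissions with $h=2\sqrt{\varepsilon/\bar v}$.

### C. Vector outputs

**Theorem 3.** *Consider (4) with any $n_y$, and let λ be the smallest eigenvalue of $\frac12(CB+B^\top C^\top)$.*

*i) If λ < 0, then $N(\varepsilon)\sim T|\lambda|\bar w/\varepsilon$.*

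*ii) If λ = 0, then $N(\varepsilon)\lesssim\varepsilon^{-1/2}$. If moreover $n_y\ge2$, CB = 0, CA ≠ 0 and R is sufficiently large, then $N(\varepsilon)\asymp\varepsilon^{-1/2}$.*

*iii) If λ > 0, then N(ε) is bounded.*

The exponent 1/2 does not occur in Theorem 1. It comes from the curvature of the noise ball. If the noise alternates perpendicularly to the motion of y, a displacement of order $\sqrt\varepsilon$ triggers a transmission, and y never has to reverse direction.

## V. Case studies

Consider a double integrator under four controllers, with all gains positive.

1. Position and velocity are transmitted together and used in the feedback $-[k_1\ k_2]u$. Then $\lambda=-\frac12\big(k_2+\sqrt{k_1^2+k_2^2}\big)$.
2. The same feedback acts through a first-order lag. Then $n_y=2$, CB = 0 and CA ≠ 0.
3. Only the position is transmitted, to the lead controller $-k(s+a_1)/(s+a_2)$. Then r = 2.
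4. Only the position is transmitted, to a full-order observer with gains $l_1,l_2$, whose state is fed back with gain $-[k_1\ k_2]$. Then r = 3 and $b=-(k_1l_1+k_2l_2)<0$.

**Table I.** Worst-case counts. Estimate (5) gives O(1/ε) in every row.

| Controller | N(ε) | Result |
|---|---|---|
| Static state feedback | $\sim T\lvert\lambda\rvert\bar w/\varepsilon$ | Theorem 3 i) |
| State feedback with lag, R large | $\asymp\varepsilon^{-1/2}$ | Theorem 3 ii) |
| Lead controller | $\asymp\varepsilon^{-1/3}$ | Theorem 1 ii) |
| Observer-based controller | unbounded, at most polylogarithmic | Theorem 1 iii) |

## VI. Conclusions

The communication cost of approaching the critical threshold $2\bar w$ is decided by the high-frequency structure of the loop. For linear scalar-output loops we found the exponent in every case, and it equals one only for relative degree one with b < 0. We have not determined the leading constant for even r, or the exact power of the logarithm in Theorem 1 iii) when $n_x>r$. Also open are the remaining vector cases with λ = 0, lower bounds for state-dependent thresholds, and loops with several independently triggered sensors.

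## Appendix: Proofs

In Sections A–D, Assumption 2 holds, and the solution has margin ε and stays in a compact set. Thus x and y are uniformly Lipschitz in time. The loop of Theorem 1 is the case $g_j(x)=CA^jx$ and $\phi(x,u)=CA^rx+bu$. We write

$$I_k=[t_k,t_{k+1}],\qquad h_k=t_{k+1}-t_k,\qquad d_k=y(t_{k+1})-y(t_k),\qquad w_k=w(t_k).$$

Statements about $y^{(r)}$ refer to the interiors of the $I_k$.

### A. Bursts

Fix $\tau_0\in(0,1/e]$ so small that y varies by less than $\bar w$ in time $\tau_0$. A *burst* is a string of consecutive transmission times, renumbered $t_0<\dots<t_n$, lying in an interval of length $\tau\le\tau_0$. For a burst, let

$$s_k=\operatorname{sign}(u_k-u_{k+1}),\qquad\phi_\pm=\phi(x(t_0),y(t_0)\pm\bar w).$$

**Lemma 1.** *There is L > 0 such that the following hold in every burst.*

*a) The signs $s_k$ alternate, $-s_kd_k\ge\varepsilon$, and $|w_k-s_k\bar w|\le|d_k|$.*

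*b) For 1 ≤ j ≤ r, the function $y^{(j)}$ has at least ℓ − j sign changes on any union of ℓ consecutive intervals.*

*c) On $I_k$, the function $y^{(r)}$ is L-Lipschitz and $|y^{(r)}-\phi_{s_k}|\le L\tau$.*

*Proof.* The margin condition can be written as

$$-s_kd_k\ge\varepsilon+(\bar w-s_kw_k)+(\bar w+s_kw_{k+1}).$$

Both brackets are nonnegative, so each is at most $|d_k|<\bar w$. Hence $s_kw_k>0>s_kw_{k+1}$, and a) follows. Since the increments $d_k$ alternate in sign, repeated use of the mean value theorem gives b). Finally, $y^{(r)}=\phi(x,u_k)$ on $I_k$, and a) gives $|u_k-y(t_0)-s_k\bar w|\lesssim\tau$. This proves c). ∎

Call k *interior* if $2r\le k<n-2r$, and then set $H_k=h_{k-2r}+\dots+h_{k+2r}$. We have $H_k\le\tau$ and $\sum H_k\le(4r+1)\tau$. We say that M > 0 is a *one-sided bound* if $y^{(r)}\le M$ throughout the burst, or $y^{(r)}\ge-M$ throughout the burst.

**Lemma 2.** *Let r ≥ 2 and let M be a one-sided bound. For interior k,*

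$$|y^{(j)}|\le MH_k^{r-j}\ \text{ on }I_k\quad(1\le j<r),\qquad\varepsilon\le MH_k^r.\tag{6}$$

*Consequently, $n\lesssim1+\tau(M/\varepsilon)^{1/r}$.*

*Proof.* Consider the intervals $I_{k-2r},\dots,I_{k+2r}$. By Lemma 1 b), $y^{(r-1)}$ has a zero in the first r of them and a zero in the last r. Integrating the one-sided bound from each zero gives $|y^{(r-1)}|\le MH_k$ between them. Each $y^{(j)}$ with 1 ≤ j < r − 1 also vanishes between these zeros, so successive integrations give the first estimate. Then $\varepsilon\le|d_k|\le MH_k^r$. Summing the resulting lower bounds on $H_k$ gives the last claim. ∎

### B. Energy estimates

Let r ≥ 2 and $m=\lceil r/2\rceil$, so that $\rho=2(r-m)+1$. A burst is *γ-regular with sign* $\sigma\in\{\pm1\}$ if $\sigma s_ky^{(r)}\ge\gamma>0$ on each $I_k$ and 3γ is a one-sided bound. In such a burst let $a_k=y^{(r)}(t_k^+)$. By Lemma 1 a),

$$-\sigma a_kd_k=|a_kd_k|\ge\gamma\varepsilon.\tag{7}$$

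Define

$$Q=\sum_{l=1}^{m-1}(-1)^{l-1}y^{(l)}y^{(r-l)}+\tfrac12(-1)^{m-1}(y^{(m)})^2,$$

where the last term is omitted for odd r. This function is absolutely continuous, and differentiation gives

$$\dot y\,y^{(r)}=\begin{cases}\dot Q,&r\text{ even},\\ \dot Q+(-1)^{m-1}(y^{(m)})^2,&r\text{ odd}.\end{cases}\tag{8}$$

By (6), $|Q|\lesssim\gamma^2H_k^r$ on interior intervals $I_k$.

Fix interior indices i < j. Unmarked sums below run over i ≤ k < j, and unmarked integrals over $[t_i,t_j]$. Put

$$H=\max(H_i,H_j),\qquad D=\int(y^{(m)})^2,\qquad\Gamma=\sum|a_kd_k|.$$

Within $I_k$, every (r − m)-th difference of $y^{(m)}$ with step $h=h_k/(r-m+1)$ has modulus at least $\gamma h^{r-m}$. Squaring and integrating over the base point gives $\int_{I_k}(y^{(m)})^2\gtrsim\gamma^2h_k^\rho$. Since $H_k^\rho\lesssim\sum_{|l|\le2r}h_{k+l}^\rho$, we obtain

$$\gamma^2\sum H_k^\rho\lesssim D+\gamma^2H^\rho.\tag{9}$$

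**Lemma 3.** *There is $\kappa\in(0,1]$, depending only on r, such that the following hold for γ-regular bursts.*

*a) If r is even and $L\tau\le\kappa\gamma$, then $n\lesssim1+(\gamma\tau^r/\varepsilon)^{1/(r+1)}$.*

*b) If r ≥ 3 is odd, $\sigma=(-1)^{m-1}$, and $|y^{(r)}-a_k|\le\kappa\gamma$ on each $I_k$, then $n\lesssim\log(1/\varepsilon)$.*

*Proof.* a) Let $E=L\gamma\sum H_k^{r+1}$. By (6), (8) and Lemma 1 c),

$$Q(t_{k+1})-Q(t_k)=a_kd_k+O(L\gamma H_k^{r+1}).$$

The terms $a_kd_k$ have a common sign by (7). Therefore

$$\Gamma+\max_{i\le k\le j}|Q(t_k)|\lesssim\gamma^2H^r+E.\tag{10}$$

To control E, which includes the effect of long intervals inside the burst, we use an identity of virial (Pohozaev) type. On $I_k$ let

$$\widetilde Q=Q-y^{(r)}\,(y-y(t_k)).$$

Its derivative is $-y^{(r+1)}(y-y(t_k))$ almost everywhere, so $|\widetilde Q-Q(t_k)|\le3E$ on $I_k$. By (10), $|\int\widetilde Q|\lesssim\tau(\gamma^2H^r+E)$. Integration by parts on each $I_k$ gives

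$$\int\widetilde Q=\int\big(Q+\dot y\,y^{(r-1)}\big)-\sum y^{(r-1)}(t_{k+1})\,d_k.$$

The last sum has modulus at most 3τΓ, because $|y^{(r-1)}|\le3\gamma\tau\le3\tau|a_k|$ on $I_k$. For 1 ≤ l ≤ m, further integrations by parts and (6) give

$$\int y^{(l)}y^{(r-l)}=(-1)^{m-l}D+O(\gamma^2H^{r+1}).$$

Hence

$$\int\big(Q+\dot y\,y^{(r-1)}\big)=(-1)^{m-1}\big(m+\tfrac12\big)D+O(\gamma^2H^{r+1}).$$

Combining these estimates with (10) and H ≤ τ yields $D\lesssim\tau(\gamma^2H^r+E)$. By (9),

$$E\lesssim\frac{L\tau}{\gamma}\,(\gamma^2H^r+E).$$

All constants so far depend only on r. For small κ we conclude that $E\le\gamma^2H^r$, and (7) and (10) give $(j-i)\varepsilon\lesssim\gamma H^r$.

If n ≥ 8r, choose i in the first third and j in the last third of the interior indices, with $H_i,H_j\lesssim\tau/n$. Then $n\varepsilon\lesssim\gamma(\tau/n)^r$, which is the claim.

b) Multiply (8) by σ and integrate. Using (6) and (7),

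$$D+\Gamma\lesssim\gamma^2H^r+\kappa\gamma^2\sum H_k^r.$$

For small κ, (9) now gives

$$\sum_{k=i}^jH_k^r\lesssim H_i^r+H_j^r$$

for all interior i < j. Let $k_0$ be the middle index and $\Sigma_l=\sum_{|k-k_0|\le l}H_k^r$. Then $\Sigma_l\lesssim\Sigma_l-\Sigma_{l-1}$, so $\Sigma_l$ grows geometrically while $k_0\pm l$ are interior. Since $\gamma\lesssim1$, (6) gives $\Sigma_0\gtrsim\varepsilon$. Since also $\Sigma_l\lesssim1$, the claim follows. ∎

### C. Proof of Theorem 2

For r = 1 use (5). For odd r ≥ 3, apply Lemma 2 with $M\lesssim1$ on successive windows of length $\tau_0$.

Let r be even and $h_*=\varepsilon^{1/(r+1)}$. At a transmission time $t_0$, set

$$\mu=\min(|\phi_+|,|\phi_-|),\qquad\tau=\max(h_*,\kappa'\mu).$$

Here κ′ > 0 is fixed so that $2L\kappa'\le\kappa$ and $\tau\le\tau_0$ always. We claim that the burst of transmissions in $[t_0,t_0+\tau]$, restricted to the given time window, has $n+1\lesssim\tau/h_*$.

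- Suppose that $\tau=h_*$. By Lemma 1 c), $\mu+L\tau\lesssim h_*$ is a one-sided bound. Lemma 2 gives $n\lesssim1+h_*(h_*/\varepsilon)^{1/r}=2$.
- Suppose that $\tau=\kappa'\mu$, so that $L\tau\le\kappa\mu/2$. If $\phi_+$ and $\phi_-$ have the same sign, then $y^{(r)}$ does not change sign, and n ≤ r by Lemma 1 b). Otherwise the burst is (μ/2)-regular. Since $\mu\lesssim\tau$, Lemma 3 a) gives $n\lesssim1+\tau/h_*$.

Start the next interval at the first transmission after $t_0+\tau$, and continue. These intervals are disjoint, contain all transmissions, and have total length at most $T+\tau_0$. Summing proves the theorem. ∎

### D. Upper bounds in Theorem 1

The upper bound in ii) follows from Theorem 2. Item iv) is a case of Theorem 3, proved in Section F.

**Item i).** In a burst, Lemma 1 c) confines $y^{(r)}$ to an open interval $(\gamma_-,\gamma_+)$ of length 2M, where $M=|b|\bar w+2L\tau$. We may assume n > r, so that $\gamma_-<0<\gamma_+$. Put $a=\pi|\gamma_-|/(2M)$ and

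$$\Phi(t)=\pm\frac{2M}\pi\big[\mathcal B(t+a)-\mathcal B(t-a)\big],\qquad\mathcal B(t)=\sum_{l\ge1}\frac{\cos lt}{l^{r+1}}.$$

Comparing Fourier series shows that, for one choice of sign, $\Phi^{(r)}$ equals $\gamma_+$ on (−a, a) and $\gamma_-$ on the rest of the period. The Bernoulli function $\mathcal B$ is even and decreasing on [0, π], with $\mathcal B(0)-\mathcal B(\pi)=\pi F_r/2$. Thus $|\Phi|\le MF_r$.

Let $\Phi_h(t)=(h/\pi)^r\Phi(\pi t/h)$, where h is any number with $2MF_r(h/\pi)^r<\varepsilon$. The increments of $y-\Phi_h$ over the $I_k$ still alternate in sign. Hence $(y-\Phi_h)^{(r)}$ has at least n − r sign changes. But its sign is opposite to that of $\Phi_h^{(r)}$, which changes at most τ/h + 2 times. Letting h increase to its limit gives

$$n\le r+2+\frac\tau\pi\Big(\frac{2F_rM}\varepsilon\Big)^{1/r}.$$

Sum over ⌈T/τ⌉ windows, let ε ↓ 0, and then let τ ↓ 0.

**Item iii).** The difficulty is that $\phi_+$ or $\phi_-$ may nearly vanish, so that bursts need not be regular. We locate these times using polynomial approximation. Let $\nu=n_x-r$ and $\Lambda=\log(1/\varepsilon)$. We decrease $\tau_0$ as needed, independently of ε.

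Complete the rows $C,\dots,CA^{r-1}$ to a basis with ν rows that annihilate B. In the resulting coordinates,

$$y^{(r)}=bu+G\xi+\sum_{j<r}\alpha_jy^{(j)},\qquad\dot\xi=Z\xi+\sum_{j<r}V_jy^{(j)},\qquad\xi\in\mathbb R^\nu.\tag{11}$$

*Step 1: approximation.* Consider a burst in an interval J of length τ. Let $t_*$ be its middle transmission time and $y_*=y(t_*)$. Define

$$\dot\xi_*=Z\xi_*+V_0y_*,\qquad\xi_*(t_*)=\xi(t_*),\qquad\psi_\pm=b(y_*\pm\bar w)+G\xi_*+\alpha_0y_*.$$

Let $P_\pm$ be the Taylor polynomials of $\psi_\pm$ of degree ν at $t_*$. Then $P_+-P_-=2b\bar w$. Put $\Pi=\min_\pm\sup_J|P_\pm|$.

The functions $\psi_\pm$ solve a fixed homogeneous linear equation of order ν + 1. By Taylor's theorem and the equivalence of norms on polynomials,

$$\sup_J|\psi_\pm-P_\pm|\lesssim\tau^{\nu+1}\max_{j\le\nu}|\psi_\pm^{(j)}(t_*)|\lesssim\tau\sup_J|P_\pm|.$$

The two remainders coincide, so both are O(τΠ).

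Let $J_l$ be the time span of the burst after 2rl intervals are deleted at each end, and let $Y_l=\max_{1\le j<r}\sup_{J_l}|y^{(j)}|$. As long as an interval remains, $\varepsilon\le Y_l\lesssim1$. Therefore either $n\lesssim\Lambda$, or $Y_l\le2Y_{l+1}$ for some $l\lesssim\Lambda$. Consider the second case.

On $J_l$, the quantities $y-y_*$, $\xi-\xi_*$ and $u_k-y_*-s_k\bar w$ are all $O(Y_l)$, by (11) and Lemma 1 a). Hence

$$|y^{(r)}-P_{s_k}|\lesssim\tau\Pi+Y_l\quad\text{on }I_k\subset J_l.$$

Since $P_+-P_-$ is constant, this sub-burst has a one-sided bound $M\lesssim\Pi+Y_l$. Lemma 2 gives $Y_l\le2Y_{l+1}\lesssim\tau(\Pi+Y_l)$. For small $\tau_0$ it follows that $Y_l\lesssim\tau\Pi$. In particular Π > 0, and

$$|y^{(r)}-P_{s_k}|\lesssim\tau\Pi\quad\text{on }I_k\subset J_l.\tag{12}$$

Only O(Λ) transmissions have been discarded.

*Step 2: away from the roots.* Suppose that ν ≥ 1. Let $\mathcal Z$ be the set of real parts of the roots of $P_+P_-$, which has at most 2ν elements. Put $\delta=(K_0\tau)^{1/\nu}$, where $K_0$ is a large constant and $\tau_0$ is so small that δ ≤ 1/2. If t ∈ J and $\operatorname{dist}(t,\mathcal Z)\ge\delta\tau$, factorization of $P_\pm$ gives

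$$|P_\pm(t)|\ge(\delta/2)^\nu\,\Pi=2^{-\nu}K_0\tau\Pi,\qquad\Big|\frac{\dot P_\pm(t)}{P_\pm(t)}\Big|\le\frac\nu{\operatorname{dist}(t,\mathcal Z)}.$$

These points are covered by O(log(1/τ)) intervals J′, each of length at most a small fixed multiple of its distance to $\mathcal Z$. Choose such a point t′ in each J′, and let $\mu=\min_\pm|P_\pm(t')|$. The polynomials $P_\pm$ have equal increments. So, if $K_0$ is large and the multiple is small, (12) gives

$$|y^{(r)}-P_{s_k}(t')|\le\kappa\mu/4\quad\text{on }I_k\subset J'\cap J_l.\tag{13}$$

If $P_\pm(t')$ have the same sign, there are at most r such intervals $I_k$, by Lemma 1 b). Otherwise they form a (μ/2)-regular burst with sign $\sigma=\operatorname{sign}b=(-1)^{m-1}$, to which Lemma 3 b) applies. In both cases $J'\cap J_l$ contains O(Λ) transmissions.

If ν = 0, the $P_\pm$ are constant, and (12) gives (13) directly with J′ = J and μ = Π. This proves the bound with p = 1.

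*Step 3: near the roots.* Let ν ≥ 1, and let $\mathcal N(\tau)$ be the largest number of transmissions in a subinterval of [0, T] of length at most τ. The part of J not covered in Step 2 lies in 2ν intervals of length $2\delta\tau\le\tau^{1+1/(2\nu)}$. Therefore

$$\mathcal N(\tau)\le2\nu\,\mathcal N\big(\tau^{1+1/(2\nu)}\big)+K\Lambda\log(1/\tau)\qquad(\tau\le\tau_0).$$

Iterate from $\tau_0$ until τ ≤ ε, where $\mathcal N\lesssim1$ by (5). This takes at most $1+\log\Lambda/\log(1+\frac1{2\nu})$ steps, and log(1/τ) ≤ Λ at each of them. We obtain $\mathcal N(\tau_0)\lesssim\Lambda^p$ with

$$p=2+\frac{\log(2\nu)}{\log(1+\frac1{2\nu})}.$$

Covering [0, T] by windows of length $\tau_0$ completes the proof. ∎

### E. Lower bounds in Theorem 1

**Constructing the noise.** Take times $0=t_0<\dots<t_n\le T$, values $u_k$ with $|u_{k+1}-u_k|\ge2\bar w+\varepsilon$, and a corresponding solution of (4) with $|x(0)|\le R$. Suppose that $|u_k-y(t_k)|\le\bar w$ for all k, and that y varies by less than $2\bar w$ on each $I_k$. Set $w=u_k-y(t_k)$ on $[t_k,t_{k+1})$. On this interval the measured error is $|y(t)-y(t_k)|<2\bar w$, and at $t_{k+1}$ it is $|u_{k+1}-u_k|$. So (3) transmits exactly at the chosen times, and N(ε) ≥ n.

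For a scalar output we take $u_k=(-1)^kU$ with $U=\bar w+\varepsilon/2$. It then suffices to have $|x(0)|\le R$ and

$$|y|<\bar w,\qquad(-1)^ky(t_k)\ge\varepsilon/2.\tag{14}$$

**Item i).** We use the symmetric periodic solution of [6]. Let $t_k=kh$ and $u_k=(-1)^ku_0$. For small h there is a solution with $x(t_k)=(-1)^kx_0$, where

$$x_0=-(I+e^{Ah})^{-1}\int_0^he^{As}ds\,Bu_0=-\sum_{j\ \mathrm{odd}}\theta_jh^jA^{j-1}Bu_0.\tag{15}$$

It satisfies x = O(h). By (1) and the sign assumption, $Cx_0=U|b|F_r(h/\pi)^r(1+O(h^2))$. So (14) holds for some $h\sim\pi\big(\varepsilon/(2F_r|b|\bar w)\big)^{1/r}$, as required.

**Geometric square waves.** Let η > 0, $q=e^\eta$, and $S_0(z)=(-1)^k$ for $z\in[q^k,q^{k+1})$, $k\in\mathbb Z$. Define $S_j(z)=\int_0^zS_{j-1}$. Self-similarity gives $S_j(q^k)=(-1)^kq^{kj}\chi_j(\eta)$, where

$$\chi_j(\eta)=\sum_{k\ge1}(-1)^k\frac{(1-q^{-k})^j-(1-q^{1-k})^j}{j!}=\frac1{j!}\sum_{l=0}^j(-1)^l\binom jl\tanh\frac{l\eta}2.\tag{16}$$

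The second equality follows from the binomial theorem and summation of geometric series.

For $\iota\in\{\pm1\}$, let X solve $X'=\iota AX+UBS_0$ with X(0) = 0. Then $x(t)=X(z_0+\iota t)$ solves (4) with $u=\iota US_0$. For either ι, the input equals $(-1)^kU$ just after z passes $q^k$. Thus the second condition in (14) becomes $(-1)^kCX(q^k)\ge\varepsilon/2$. Integration by parts gives, for every ℓ,

$$X(z)=U\sum_{j=1}^\ell(\iota A)^{j-1}BS_j(z)+U\int_0^ze^{\iota A(z-s)}(\iota A)^\ell BS_\ell(s)\,ds.\tag{17}$$

**Item ii).** Let η be small. Since (16) is a j-th finite difference, $\chi_j=O(\eta^j)$. Induction on j, integrating from the nearest knot, gives $|S_j|\lesssim\eta^j$ on (0, 1]. In particular, X = O(η) there. For even r, (1) and (16) give

$$\chi_r=\binom{r+1}2\theta_{r+1}\eta^{r+1}+O(\eta^{r+3}).$$

Using (17) with ℓ = r + 2, we find at $z=q^k\le1$ that

$$(-1)^kCX(z)=U\iota b\binom{r+1}2\theta_{r+1}\eta^{r+1}z^r+O\big(\eta^{r+1}z^{r+1}+\eta^{r+2}\big).$$

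Choose ι so that the first term is positive, and fix a sufficiently small $z_1\le\min(1,T)$. For small η, the right-hand side is then at least a positive constant times $\eta^{r+1}$ on $[z_1/2,z_1]$. Thus (14) holds there for $\eta=K\varepsilon^{1/(r+1)}$ with K large. This interval contains $(\log2)/\eta+O(1)$ knots, which proves the bound.

**Item iii).** We first show that $\chi_r$ takes both signs when r ≥ 3. Let $\omega(z)=\tanh(z/2)-z/2$, so that $\omega(z)z^{-3}$ is integrable on (0, ∞). An r-th difference annihilates polynomials of degree at most two. Hence

$$r!\int_0^\infty\frac{\chi_r(\eta)}{\eta^3}\,d\eta=\sum_{l=0}^r(-1)^l\binom rl\,l^2\int_0^\infty\frac{\omega(z)}{z^3}\,dz=0.$$

Also $\chi_r(\eta)\to-1/r!$ as η → ∞, so both signs occur.

Fix η with $b\chi_r(\eta)>0$, and take ι = 1. Since $|S_j(z)|\le z^j/j!$, (17) gives

$$(-1)^kCX(q^k)=Ub\chi_r(\eta)\,q^{kr}+O(q^{k(r+1)})\qquad(q^k\le1).$$

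Moreover X(z) = O(z). So (14) holds for the knots in $[K\varepsilon^{1/r},z_1]$, with K large and $z_1$ small and fixed. Their number is of order log(1/ε). ∎

### F. Proof of Theorem 3

**Upper bounds.** Let $e_k=w_k+w_{k+1}$. We have $|w_{k+1}-w_k|^2\le4\bar w^2-|e_k|^2$ and $w_{k+1}-w_k=e_k-2w_k$. Squaring the margin condition $|d_k+w_{k+1}-w_k|\ge2\bar w+\varepsilon$ and using Young's inequality gives

$$4\bar w\varepsilon+\tfrac12|e_k|^2\le3|d_k|^2-4\langle d_k,w_k\rangle.$$

Moreover, $d_k=h_k(\zeta_k+CBw_k)+O(h_k^2)$, where $\zeta_k=C(A+BC)x(t_k)$. Therefore

$$\bar w\varepsilon+\tfrac18|e_k|^2\le h_k\varpi_k,\qquad\varpi_k:=-\langle w_k,\zeta_k+CBw_k\rangle+Kh_k.\tag{18}$$

In particular, $0<\varpi_k\lesssim1$. Put $H=h_k+h_{k+1}$ and $\Sigma=\varpi_k+\varpi_{k+1}$. By (18) and the Cauchy–Schwarz inequality, $H\Sigma\ge4\bar w\varepsilon$.

Now substitute $w_{k+1}=-w_k+e_k$ and $\zeta_{k+1}=\zeta_k+O(h_k)$ in Σ. The terms $\langle w_k,\zeta_k\rangle$ cancel, and (18) gives $|e_k|\le\sqrt{8H\Sigma}$. Thus

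$$0<\Sigma\le-2\lambda|w_k|^2+K\big(\sqrt{H\Sigma}+H\big).$$

- If λ < 0, then $4\bar w\varepsilon\le H(2|\lambda|\bar w^2+K\sqrt H)$. Hence $H\ge(2-o(1))\varepsilon/(|\lambda|\bar w)$.
- If λ = 0, then $\Sigma\lesssim H$. Hence $H\gtrsim\sqrt\varepsilon$.
- If λ > 0, then $|w_k|^2\lesssim\sqrt H$. The margin condition gives $|w_k|\ge\bar w-|d_k|\ge\bar w-KH$. Hence $H\gtrsim1$.

These bounds hold for every pair of consecutive intervals, which proves the three upper bounds.

**Lower bound in i).** Let e be a unit eigenvector for λ, and use (15) with $u_0=Ue$. Then

$$|u_k-y(t_k)|=U\big|e+\tfrac h2CBe+O(h^3)\big|=U\big(1+\tfrac h2\lambda+O(h^2)\big).$$

This is at most $\bar w$ for some $h\sim\varepsilon/(|\lambda|\bar w)$, so the noise construction of Section E applies.

**Lower bound in ii).** Choose a unit vector $\bar x_0$ with $CA\bar x_0\ne0$. Let $\bar x(t)=e^{(A+BC)t}\bar x_0$ and $\bar y=C\bar x$. On some interval $[0,T_0]\subset[0,T]$, we have $|\dot{\bar y}|\ge c_0>0$, and there is a smooth unit vector $\mathbf n(t)$ orthogonal to $\dot{\bar y}(t)$. Take

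$$x(0)=R\bar x_0,\qquad t_k=kh,\qquad w=(-1)^k\bar w\,\mathbf n(t_k)\ \text{ on }[t_k,t_{k+1}).$$

From here on R ≥ 1, and all constants are independent of R and h.

The difference $x-R\bar x$ obeys the closed-loop dynamics with forcing $B(y(t_k)-y(t))+Bw$. The first term is O(Rh), and the second has a primitive of size O(h). Thus $x-R\bar x=O(Rh)$. Since CB = 0, we have $\dot y=CAx$, and so

$$d_k=Rh\,\dot{\bar y}(t_k)+O(Rh^2).$$

It follows that, for small h,

$$|d_k|\ge\tfrac12c_0Rh,\qquad\langle d_k,w_{k+1}-w_k\rangle=O(Rh^2),\qquad|w_{k+1}-w_k|^2=4\bar w^2-O(h^2).$$

For all sufficiently large R, therefore,

$$|u_{k+1}-u_k|^2\ge4\bar w^2+\big(\tfrac14c_0^2R^2-KR\big)h^2\ge4\bar w^2+h^2.$$

The choice $h^2=4\bar w\varepsilon+\varepsilon^2$ gives margin ε. Section E then yields $N(\varepsilon)\ge\lfloor T_0/h\rfloor\gtrsim\varepsilon^{-1/2}$. ∎
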